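# A Short Proof of Robust Stability for Koopman Data-Driven Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give an elementary proof of the theorem of de Jong, Breschi, Schoukens and Lazar that Koopman data-driven predictive control with an interpolated initial state is input-to-state stable with respect to the prediction error. Rather than invoking a Lyapunov theorem, we fix the time at which the state is to be bounded and choose one number $\delta$ accordingly. At each earlier step, the cost either drops by $\delta$ or ends below a level determined by $\delta$. This gives the stability bound with explicit comparison functions and without any external result. The printed theorem needs two corrections, both of which its original proof already uses: a reversed sign and the consistency of the multi-step predictor. An example shows that the statement is false if either is omitted.

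## I. Introduction

Koopman model predictive control (MPC) steers a nonlinear system by means of a linear predictor in a lifted space [1]. Since this predictor is inexact, the lifted measurement may leave the feasible set of the controller. De Jong, Breschi, Schoukens and Lazar [2] address this by interpolating the initial state between the measurement and the previous prediction, following Köhler and Zeilinger [3], and by penalizing its distance from the measurement. Their main result [2, Theorem 4.5] is that the closed loop is input-to-state stable (ISS) with respect to the prediction error.

The proof in [2] has three stages. Shifting the optimal sequence gives recursive feasibility and a dissipation inequality. The ISS Lyapunov theorem of Jiang and Wang [4, Lemma 3.5] then gives ISS of the interpolated state. Finally, this estimate is converted into one for the measured state. Most of the work lies in the cited theorem, whose proof modifies the dissipation rate to obtain a monotone recursion, constructs an invariant sublevel set, and calls on a comparison lemma to produce a $\mathcal{KL}$ function. Related Lyapunov characterizations are given in [5], [6].

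For quadratic costs, a second route is to bound the value function by a quadratic and sum a geometric series, see [7, Chapter 2] and, for a penalized initial state, [8, proof of Theorem 2]. This needs a second candidate solution near the origin and a compactness argument away from it.

In this work we show that neither route is needed. The ISS estimate concerns one time $k$ at a time, so a constant decrement per step suffices, provided that it may depend on $k$. By choosing this decrement directly from the initial measurement and the prediction error, we replace the second and third stages of [2] with one case distinction.

The ingredients are classical. The shifted sequence is the usual one in MPC [9], and we use it as in [2], [3]. Counting steps of fixed decrease is familiar from Lyapunov's direct method and from convergence rates for recursive inequalities [10, Lemma 3.4], [11]. Splitting a dissipation inequality into two cases underlies the Lyapunov functions of [5], [6]. Our contribution is the choice of decrement that turns this count directly into the required estimate, together with the counterexamples that delimit the theorem.

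Section II recalls the controller and the statement to be proved. Section III contains the entire proof, and Section IV shows why the two corrections are needed. Section V concludes the paper.

*Notation and basic definitions:* We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\mathbf e_{[0,k]}\|:=\max_{0\le j\le k}\|e(j)\|$. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\mathbb R_+\to\mathbb R_+$ that vanish at zero, and $\mathcal K_\infty$ of its unbounded members. We write $\beta\in\mathcal{KL}$ if $\beta(\cdot,k)\in\mathcal K$ for every $k$ and $\beta(s,\cdot)$ decreases to zero for every $s$.

## II. Preliminaries & Problem Statement

Let $\mathbf x_{\rm ini}(k)$ collect the most recent inputs and outputs of an unknown nonlinear system, and let $\varphi$ be the vector of observables. We abbreviate the lifted measurement as

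$$\varphi_k:=\varphi(\mathbf x_{\rm ini}(k))\in\mathbb R^L .$$

No property of the system or of $\varphi$ will be used. Future lifted states are predicted by

$$\mathbf z_{[1,N]}(k)=\Psi^{LS}z_{0|k}+\Gamma^{LS}\mathbf u_{[0,N-1]}(k),\tag{1}$$

where $\mathbf z_{[1,N]}(k)$ stacks $z_{1|k},\dots,z_{N|k}$ and $\mathbf u_{[0,N-1]}(k)$ stacks $u_{0|k},\dots,u_{N-1|k}$. The matrices $\Psi^{LS},\Gamma^{LS}$ are fitted by least squares, and $\tilde A,\tilde B$ denote their leading blocks.

Let $l(z,u):=z^\top Qz+u^\top Ru$ and $l_N(z):=z^\top Pz$, with $Q,P\succ0$ and $R\succeq0$, and let $\lambda>0$. Given the previous prediction $z^*_{1|k-1}$, the controller of [2] solves

$$
\begin{aligned}
\min\quad & l_N(z_{N|k})+\sum_{i=0}^{N-1}l(z_{i|k},u_{i|k})+\lambda\|z_{0|k}-\varphi_k\|^2\\
\text{subject to}\quad & \text{(1)},\qquad z_{0|k}=(1-\xi_k)\varphi_k+\xi_k z^*_{1|k-1},\qquad \xi_k\in[0,1],\\
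&\mathbf z_{[1,N]}(k)\in\mathbb X_z^N,\qquad \mathbf u_{[0,N-1]}(k)\in\mathbb U^N,\qquad z_{N|k}\in\mathbb X_T,
\end{aligned}\tag{2}
$$

and applies $u^*_{0|k}$. Stars denote any minimizer. As in [2], a minimizer is taken to exist whenever (2) is feasible, which is automatic for closed constraint sets and $R\succ0$. The optimal value is written $V(z^*_{0|k})$, and $\mathbb X_f(N)$ is the set of feasible initial states $z_{0|k}$. The prediction error is

$$e(k):=z^*_{1|k-1}-\varphi_k .$$

**Assumption II.1.** There is a matrix $K$ such that $A_K:=\tilde A+\tilde BK$ satisfies

$$A_K^\top PA_K-P+Q+K^\top RK\preceq0,\tag{3a}$$

$$A_K\mathbb X_T\subseteq\mathbb X_T\subseteq\mathbb X_z,\qquad K\mathbb X_T\subseteq\mathbb U.\tag{3b}$$

**Assumption II.2.** The predictor (1) is consistent with its leading blocks, i.e., it is equivalent to $z_{i+1|k}=\tilde Az_{i|k}+\tilde Bu_{i|k}$ for $0\le i<N$.

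**Remark II.3.** The proofs in [2] use both assumptions. Inequality (3a) is printed there with $\succeq$, but the proof of [2, Lemma 4.4] and the design in [2, Appendix I] use $\preceq$. Assumption II.2 is not listed there, but the proof of [2, Theorem 4.2] uses it when it expands the predictor in powers of $\tilde A$. Section IV shows that the theorem is false without either correction.

### A. Problem Statement

Our goal is a direct proof of [2, Theorem 4.5], which we formulate as follows.

**Problem II.4.** Let Assumptions II.1 and II.2 hold, and let $V(z)\le\alpha_2(\|z\|)$ on $\mathbb X_f(N)$ for some $\alpha_2\in\mathcal K_\infty$. Find $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that the closed loop satisfies

$$\|\varphi_k\|\le\beta(\|\varphi_0\|,k)+\gamma(\|\mathbf e_{[0,k]}\|),\qquad k\ge1,\tag{4}$$

for all $\varphi_0,z^*_{1|-1}\in\mathbb X_z$ for which (2) is feasible at time $0$. $\square$

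## III. Properties of the Scheme with Interpolated Initial State

Let $q>0$ be the smallest eigenvalue of $Q$. We follow the optimal initial state and the cost without its regularization term:

$$\bar z_k:=z^*_{0|k},\qquad W_k:=l_N(z^*_{N|k})+\sum_{i=0}^{N-1}l(z^*_{i|k},u^*_{i|k}).$$

The first stage cost and the identity $\bar z_k-\varphi_k=\xi_k^*e(k)$ give

$$q\|\bar z_k\|^2\le W_k,\qquad \|\bar z_k-\varphi_k\|\le\|e(k)\|.\tag{5}$$

Since $W_k\le V(\bar z_k)$ and $\bar z_k\in\mathbb X_f(N)$, the hypothesis on $V$ in Problem II.4 implies

$$W_k\le\alpha_2(\|\bar z_k\|).\tag{6}$$

This is the only form in which we need that hypothesis. We begin with the standard shift argument.

**Lemma III.1.** Let Assumptions II.1 and II.2 hold. If (2) is feasible at time $k$, then it is feasible at time $k+1$, and

$$W_{k+1}\le W_k-q\|\bar z_k\|^2+\lambda\|e(k+1)\|^2.\tag{7}$$

*Proof:* Put $z:=z^*_{N|k}$. From the optimal sequences at time $k$, delete the first state and input, and append the input $Kz$ and the state $A_Kz$. By Assumption II.2 and (3b), the result is feasible at time $k+1$ with $\xi_{k+1}=1$. Its objective value is

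$$W_k-l(\bar z_k,u^*_{0|k})+\big[l(z,Kz)+l_N(A_Kz)-l_N(z)\big]+\lambda\|e(k+1)\|^2 .$$

By optimality, this is at least $V(\bar z_{k+1})\ge W_{k+1}$. The bracket is nonpositive by (3a), which gives (7). $\blacksquare$

To state the main result, define the $\mathcal K_\infty$ functions

$$M(t):=\alpha_2\big(\sqrt{2t/q}\,\big)+t,\qquad \sigma(t):=\sqrt{M(t)/q}+\sqrt{t/\lambda},$$

and set

$$\beta(s,k):=\sigma\!\left(\frac{\alpha_2(2s)}{k+1}\right),\qquad \gamma(s):=\sigma\big(\alpha_2(2s)+\lambda s^2\big).$$

By inspection, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$. Both depend only on $\alpha_2$, $q$ and $\lambda$.

**Theorem III.2.** Let Assumptions II.1 and II.2 hold, and let (2) be feasible at time $0$. Then it is feasible at all times. If (6) holds along the closed-loop trajectory, then

$$\|\varphi_k\|\le\max\big\{\beta(\|\varphi_0\|,k),\ \gamma(\|\mathbf e_{[0,k]}\|)\big\},\qquad k\in\mathbb N.\tag{8}$$

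In particular, $\beta$ and $\gamma$ solve Problem II.4.

*Proof:* Feasibility follows from Lemma III.1. Fix $k$, write $s:=\|\varphi_0\|$ and $E:=\|\mathbf e_{[0,k]}\|$, and choose

$$\delta:=\max\left\{\frac{\alpha_2(2s)}{k+1},\ \alpha_2(2E)+\lambda E^2\right\}.$$

Then $\lambda E^2\le\delta$ and, by (5) and (6),

$$W_0\le\alpha_2(s+E)\le\alpha_2(2\max\{s,E\})\le(k+1)\delta .$$

Let $0\le j<k$. There are two cases.

- If $q\|\bar z_j\|^2\ge2\delta$, then (7) gives $W_{j+1}\le W_j-\delta$.
- If $q\|\bar z_j\|^2<2\delta$, then (7) and (6) give $W_{j+1}\le\alpha_2(\|\bar z_j\|)+\delta\le M(\delta)$.

Thus $W_{j+1}\le\max\{W_j-\delta,\,M(\delta)\}$. Iterating, and using $W_0-k\delta\le\delta\le M(\delta)$, we obtain

$$W_k\le\max\{W_0-k\delta,\ M(\delta)\}=M(\delta).$$

By (5), it follows that

$$\|\varphi_k\|\le\sqrt{W_k/q}+E\le\sigma(\delta)=\max\{\beta(s,k),\gamma(E)\}.\qquad\blacksquare$$

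**Remark III.3** (On the hypotheses). The proof does not use compactness or convexity of the constraint sets, an interior point of $\mathbb X_T$, or the conditions $\varphi_0,z^*_{1|-1}\in\mathbb X_z$. Moreover, the optimal value of (2) depends on $\varphi_k$ as well as on $\bar z_k$, despite the notation $V(\bar z_k)$. This causes no difficulty here, since the argument involves only sequences of numbers.

The function $\beta$ is chosen for simplicity and is not sharp. For readers interested in rates, the Appendix gives an exponential bound, which plays no role in Theorem III.2.

## IV. Illustrative Example

To show that the two corrections in Remark II.3 are needed, we consider the scalar system

$$y(k+1)=g(y(k))+u(k),$$

where $g$ is continuous, $g(y)=2y$ on $[-1,1]$, and $g(2)=0$. This system is controllable and observable, and $u=-g(y)$ stabilizes the origin. We take

$$\varphi_k=y(k),\quad Q=R=1,\quad \lambda=20,\quad K=-2,\quad \mathbb X_z=\mathbb X_T=[-1,1],\quad \mathbb U=\mathbb R .$$

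An identification experiment started at $y(0)=1$ produces the noiseless data

$$u=(-2,0,0,0,2,0),\qquad y=(1,0,0,0,0,2,0).$$

*a) Inconsistent predictor:* Let $N=2$ and $P=5$. The nonzero regressors $(y(t),u(t),u(t+1))$ are $(1,-2,0)$, $(0,0,2)$ and $(0,2,0)$. Their targets $(y(t+1),y(t+2))$ are $(0,0)$, $(0,2)$ and $(2,0)$, and the zero regressors have zero targets. Hence the least squares fit is unique, has zero residual, and reads

$$z_{1|k}=2z_{0|k}+u_{0|k},\qquad z_{2|k}=u_{1|k}.$$

Thus $\tilde A=2$, $\tilde B=1$ and $A_K=0$. Assumption II.1 holds with equality in (3a), while Assumption II.2 fails.

The hypothesis on $V$ holds as well. The choice $\xi_k=0$, $u_{0|k}=-2\varphi_k$, $u_{1|k}=0$ is always feasible, so

$$20(\bar z_k-\varphi_k)^2\le V(\bar z_k)\le5\varphi_k^2.$$

It follows that $|\varphi_k|\le2|\bar z_k|$, and therefore $V(\bar z_k)\le20\bar z_k^2$.

Now let $\varphi_0=z^*_{1|-1}=1$. The objective is $1+u_{0|0}^2+(2+u_{0|0})^2+6u_{1|0}^2$. Its unique minimizing inputs are $u^*_{0|0}=-1$ and $u^*_{1|0}=0$, and they are feasible. Hence $\varphi_1=z^*_{1|0}=1$, and the same step repeats forever. We obtain $e(k)=0$ and $\varphi_k=1$ for all $k$, which contradicts (4).

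*b) Reversed sign:* Let $N=1$ and $P=1$. Without the last sample, the data give $z_{1|k}=2z_{0|k}+u_{0|k}$. Assumption II.2 and (3b) hold, and the left-hand side of (3a) equals $4$, so the inequality holds as printed in [2]. As before, $V(\bar z_k)\le20\bar z_k^2$. From $\varphi_0=z^*_{1|-1}=1$, the objective is $1+u_{0|0}^2+(2+u_{0|0})^2$. Again $e(k)=0$ and $\varphi_k=1$ for all $k$, and (4) fails.

If the lifted dimension is required to exceed that of the system, append an observable that is identically zero. Both cases then persist with $Q=I$, terminal weight $\operatorname{diag}(P,1)$, $K=(-2,0)$ and $\mathbb X_z=\mathbb X_T=[-1,1]^2$.

## V. Conclusions and Future Works

We have derived the ISS theorem of [2] from the shift inequality and one case distinction. Letting the decrement depend on the final time removes the ISS Lyapunov theorem, its comparison lemma, and the intermediate $\mathcal{KL}$ estimate for the interpolated state.

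### A. Future Works

Section IV shows that least squares identification alone does not secure the consistency on which the theorem rests. Steffen and Cannon [12] handle inconsistent multi-step predictors in robust MPC by reusing earlier predictions. It would be useful to determine how much inconsistency the unmodified scheme (2) tolerates.

## Appendix: An Exponential Bound

In [2], $\mathbb X_T$ contains a closed ball of radius $r>0$ about the origin, $\mathbb X_z$ lies in such a ball of radius $\varrho$, and $z^*_{1|-1}\in\mathbb X_z$. With these facts, the quadratic argument of [7], [8] can be adapted to (2) by treating large errors separately. Let

$$c:=\max\{\lambda_{\max}(P),\ \alpha_2(2\varrho)/r^2\},\qquad \theta:=1-q/c .$$

Since (3a) gives $P\succeq Q$, we have $c\ge q$ and $\theta\in[0,1)$. Under the hypotheses of Theorem III.2, we claim that for $k\ge1$ and $E:=\|\mathbf e_{[0,k]}\|$,

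$$\|\varphi_k\|\le\sqrt{c/q}\;\theta^{k/2}\|\varphi_0\|+\Big(1+\sqrt{c/q}+\sqrt{\lambda c}\,/q\Big)E.\tag{9}$$

If $E\ge\varrho$, then $\|\varphi_k\|\le\|z^*_{1|k-1}\|+E\le2E$, and (9) holds.

Otherwise, $\|\bar z_j\|\le\|z^*_{1|j-1}\|+E\le2\varrho$ for all $j\le k$. We show that $W_j\le c\|\bar z_j\|^2$. For $\|\bar z_j\|>r$, this follows from (6). For $\|\bar z_j\|\le r$, the feedback $u=Kz$ started at $\bar z_j$ is feasible and has the same regularization term as the optimal solution. Summing (3a) along it gives $W_j\le l_N(\bar z_j)\le c\|\bar z_j\|^2$.

Now (7) yields $W_{j+1}\le\theta W_j+\lambda E^2$ for $j<k$, so

$$W_k\le c\,\theta^k(\|\varphi_0\|+E)^2+\lambda cE^2/q .$$

Taking square roots and using (5) proves (9).
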